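\documentclass{amsart}
\usepackage{amssymb}

\begin{document}

\title[A network with $2d$ smooth units cannot represent all functions]{A three layer neural network with $2d$ smooth hidden units cannot represent all functions of $d$ variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ismailov proved that a three-layer network with $2d+1$ fixed hidden units implements every function of $d$ variables, provided that the outer functions are allowed to be arbitrary. He asked in 2008 whether fewer continuous units can do the same. We prove that they cannot if the units are continuously differentiable on some open set, however small. The reason is that any $2d$ functions of class $C^1$ on an open subset of $\mathbb{R}^d$, $d\geq 2$, have a closed path. The number $2d$ is the largest with this property, and the size of the closed path cannot be bounded in terms of $d$.
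\end{abstract}

\maketitle

\section{Introduction}

How many hidden units does a neural network need in order to implement every function exactly? The classical upper bound comes from Kolmogorov's superposition theorem \cite{Kol}, which Hecht-Nielsen \cite{Hecht} read as a statement about three-layer networks. Such a network computes
\begin{equation*}
f(x)=\sum_{k=1}^{r}h_{k}(z_{k}(x)),\qquad x\in \mathbb{I}^{d}=[0,1]^d. \tag{1}
\end{equation*}
The transfer functions $z_k$ of the $r$ hidden units are fixed, and the outer functions $h_k:\mathbb{R}\to\mathbb{R}$ depend on $f$. Kolmogorov treated continuous $f$. Ismailov removed this restriction.

\bigskip

\textbf{Theorem 1} (Ismailov \cite{Is08,Is23}). \textit{For $d\geq 2$ there are continuous functions $z_1,\dots,z_{2d+1}$ on $\mathbb{I}^d$ such that every function $f:\mathbb{I}^d\to\mathbb{R}$ has the form (1) with $r=2d+1$.}

\bigskip

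The proof rests on a combinatorial criterion. Throughout the paper a \textit{measure} is a finite real linear combination $\mu=\sum_j\mu_j\delta_{x_j}$ of point masses. Its \textit{marginals} are the measures
\begin{equation*}
z_k\mu=\sum_j\mu_j\delta_{z_k(x_j)},\qquad k=1,\dots,r,
\end{equation*}
on the line. A \textit{closed path} is a nonzero measure all of whose marginals vanish. By \cite[Theorem 2.6]{Is08}, every function has the form (1) if and only if there is no closed path. In \cite[Section 3]{Is08} Ismailov asked whether fewer than $2d+1$ continuous functions on $\mathbb{I}^d$ can be free of closed paths.

Two classical theorems give lower bounds when the outer functions are continuous. Sternfeld \cite{St} proved that $2d+1$ terms are then needed to represent all continuous functions (see also \cite{Dz,Lev}). Vitushkin and Henkin (see \cite{VH}) proved that no finite number of $C^1$ transfer functions is enough. Neither theorem answers Ismailov's question, because the failure of continuous representation does not imply the existence of a closed path. Indeed, the second theorem becomes false when arbitrary outer functions are admitted (see Proposition 1 below). For linear $z_k$, closed paths are supplied by the vertices of parallelepipeds (see \cite{BP,LP}). For nonlinear $z_k$ these figures in general do not close up, as is familiar from the geometry of webs \cite{BB}.

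In this paper we answer the question in the negative for all transfer functions that are continuously differentiable on some open set. This class contains the units built, at any depth, from sigmoids, rectified linear units or splines. The case $r=2d$ is a borderline one: a closed path with $n$ points has $dn$ coordinates, and they must satisfy at least $dn$ equations. We shall see that configurations of bounded size cannot settle it.

\section{Main result}

Our main theorem reads as follows.

\bigskip

\textbf{Theorem 2.} \textit{Let $d\geq 2$, let $U\subset\mathbb{R}^d$ be a nonempty open set, and let $z_1,\dots,z_{2d}\in C^1(U)$. Then there is a closed path in $U$.}

\textit{Consequently, if $r\leq 2d$ and $z_1,\dots,z_r:\mathbb{I}^d\to\mathbb{R}$ are continuously differentiable on a common nonempty open set, then some polynomial $f$ has no representation (1), whatever the functions $h_k$ are. This polynomial is not even a pointwise limit of functions of the form (1).}

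\bigskip

The second assertion follows at once from the first. We may add zero functions to reach $r=2d$. A closed path $\mu$ annihilates all sums (1) and their pointwise limits, whereas $\int f\,d\mu\neq0$ for a suitable interpolation polynomial $f$.

The proof of the first assertion is by contradiction and combines two constructions. In Steps 2 and 3 we obtain, in every open set, a connected family of measures whose only nonzero marginal is a dipole $\delta_{t'}-\delta_t$. We have no control over the size of this family. In Steps 4 and 5 we obtain, from long orbits of a hyperbolic map, measures whose marginals consist of $2d$ arbitrarily short dipoles. The positions of these dipoles range over a fixed cube. In Step 6 the dipoles of the first kind cancel those of the second.

\bigskip

\textbf{Proof.} Suppose that the first assertion is false, and let $d\geq2$ be the least dimension in which it fails. From now on $z_1,\dots,z_{2d}$ have no closed path in $U$. This remains true when $U$ is made smaller.

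\bigskip

\textit{Step 1. Two coordinate systems.} After shrinking $U$, the differentials of each subfamily $S\subset\{1,\dots,2d\}$ have constant rank $\rho(S)$.

Suppose that $dz_k$ vanishes or is proportional to another, nonvanishing, differential. On a smaller open set $z_k$ is then a function of some $z_l$, $l\neq k$, so that $z_l\mu=0$ implies $z_k\mu=0$. Hence no closed path appears if $z_k$ is replaced by any other function. We replace it by a generic linear function and shrink $U$ again. After finitely many such replacements the differentials $dz_k$ are pairwise linearly independent, and all ranks are constant.

We claim that $|S|\leq2\rho(S)$ for every $S$. Otherwise $\rho=\rho(S)$ satisfies $2\leq\rho<d$. Choose local $C^1$ coordinates in which the $z_k$, $k\in S$, depend only on the first $\rho$ coordinates, and fix the first $\rho-1$ of them. The resulting slice has dimension $d'=d-\rho+1$, and $2\leq d'<d$. The $\rho$-th coordinate and the $z_k$, $k\notin S$, are at most $2(d-\rho)\leq 2d'$ functions on it. By the minimality of $d$ they have a closed path. It is also a closed path for $z_1,\dots,z_{2d}$, which proves the claim.

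The Rado--Horn theorem \cite{Horn,Rado} says that a finite family of vectors with $|S|\leq2\operatorname{rank}S$ for all subfamilies $S$ splits into two linearly independent families. Fix $x^0\in U$. The $2d$ covectors $dz_k(x^0)$ therefore split into two bases. Among all such splittings choose one for which the product of the two determinants has the \textit{least} absolute value. After renumbering and shrinking $U$ around $x^0$,
\begin{equation*}
\Phi=(z_1,\dots,z_d)\qquad\text{and}\qquad\Psi=(z_{d+1},\dots,z_{2d})
\end{equation*}
are the corresponding $C^1$ coordinate systems on $U$.

\bigskip

\textit{Step 2. Rigid sets.} A \textit{motion} of a finite set $P\subset U$ is a family of vectors $(\xi_x)_{x\in P}$ such that
\begin{equation*}
dz_k(x)\xi_x=dz_k(y)\xi_y\quad\text{whenever }x,y\in P\text{ and }z_k(x)=z_k(y).
\end{equation*}
Thus a motion assigns a velocity to each value of each $z_k$ on $P$. We call a nonempty set $P$ \textit{rigid} if its only motion is zero.

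\bigskip

\textbf{Lemma 1.} \textit{Every nonempty open set $V\subset U$ contains a rigid set.}

\bigskip

\textit{Proof.} We use $\Phi$ as coordinates, so that $z_k(x)=x_k$ for $k\leq d$. Fix $x^*\in V$. We first construct a nonlinear midpoint on each coordinate axis.

Let $k\leq d$. Since $\Psi$ is a coordinate system, $\alpha=\partial_kz_l(x^*)\neq0$ for some $l>d$. Since $dz_l$ and $dz_k$ are independent, $\beta=\partial_{k'}z_l(x^*)\neq0$ for some $k'\neq k$. For a point $e$ near $x^*$, let $e[a,b]$ be the point obtained from $e$ by replacing its $k$-th coordinate by $a$ and its $k'$-th coordinate by $b$. Consider the equations
\begin{equation*}
z_l(e[a,e_{k'}])=z_l(e[y,b]),\qquad z_l(e[y,e_{k'}])=z_l(e[a',b]) \tag{2}
\end{equation*}
in the unknowns $y,b$. They hold when all four points equal $x^*$. Their linearization there, with $e$ fixed, is
\begin{equation*}
\alpha\,da=\alpha\,dy+\beta\,db,\qquad \alpha\,dy=\alpha\,da'+\beta\,db.
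\end{equation*}
It is uniquely solvable for $dy,db$, and $dy=(da+da')/2$. By the implicit function theorem, (2) determines $y=M_k(a,a',e)$ and $b$ as $C^1$ functions. We work so close to $x^*$ that all points lie in $V$, the linearization stays uniquely solvable, and the derivatives of $M_k$ in $a$ and $a'$ lie in $[1/3,2/3]$. By uniqueness, $M_k(a,a,e)=a$.

Let $c=(e,e')$ range over a small closed ball in $\mathbb{R}^{2d}$, close to $(x^*,x^*)$, on which $e_k<e'_k$ for all $k$. Denote its centre by $c^0$. The maps
\begin{equation*}
g_{k,0}(a)=M_k(e_k,a,e),\qquad g_{k,1}(a)=M_k(a,e'_k,e)
\end{equation*}
are increasing contractions of $[e_k,e'_k]$. They fix $e_k$ and $e'_k$ respectively, and their images cover this interval. Let $\Omega$ be the compact space of all $d$-tuples $\omega=(\omega^1,\dots,\omega^d)$ of infinite binary sequences. Let $X^n_\omega(c)$ be the point with coordinates
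\begin{equation*}
g_{k,\omega^k_1}\circ\dots\circ g_{k,\omega^k_n}(e_k),\qquad k=1,\dots,d.
\end{equation*}
As $n\to\infty$, these points converge uniformly in $(\omega,c)$ to a point $X_\omega(c)$. Their derivatives in $c$ also converge uniformly. Indeed, by the chain rule the contribution of the $i$-th map is $O((2/3)^i)$, and for fixed $i$ it converges uniformly. Hence $X_\omega(c)$ and $DX_\omega(c)$ are continuous in $(\omega,c)$. For fixed $c$ the points $X_\omega(c)$ fill the box $\prod_k[e_k,e'_k]$. The sequences consisting of zeros give $e$, and those consisting of ones give $e'$.

By a \textit{tie} we mean a function
\begin{equation*}
c\mapsto z_j(X_\omega(c))-z_j(X_{\omega'}(c)),\qquad 1\leq j\leq 2d,\quad \omega,\omega'\in\Omega,
\end{equation*}
that vanishes at $c^0$. There are two cases.

\textit{Case 1: the gradients of the ties at $c^0$ span $\mathbb{R}^{2d}$.} Select $2d$ ties with independent gradients and replace $X$ by $X^n$ in them. For large $n$ the new functions have a common zero $c=(e,e')$ near $c^0$, and their gradients at $c$ are independent. Let $P$ consist of $e$, $e'$, the points $X^n_\omega(c)$ that occur in these functions, and the four points in (2) for each evaluation of an $M_k$ used in computing them.

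Take a motion of $P$ and put $\dot c=(\xi_e,\xi_{e'})$. In each instance of (2), the velocities of $a,a',e,y,b$ satisfy the linearized equations. By induction all velocities are determined linearly by $\dot c$, and the velocity of $X^n_\omega(c)$ is $DX^n_\omega(c)\dot c$. The $2d$ selected coincidences now force $\dot c=0$. Thus $P$ is rigid.

\textit{Case 2: some $\dot c\neq0$ is orthogonal to all these gradients.} We show that this case is impossible. On the box corresponding to $c^0$ put
\begin{equation*}
\xi(X_\omega(c^0))=DX_\omega(c^0)\dot c.
\end{equation*}
The ties with $j\leq d$ show that $\xi$ is a well defined vector field. It is nonzero at $e$ or at $e'$. The ties also show that $dz_j(x)\xi(x)=u_j(z_j(x))$ for some functions $u_j$, $1\leq j\leq2d$. These functions and $\xi$ are continuous, because continuous surjections from the compact space $\Omega$ onto subsets of Euclidean spaces are quotient maps.

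Choose a small open box on which $\xi\neq0$ and each $u_j\circ z_j$ vanishes either nowhere or identically. Let $J$ be the set of indices of the first kind. For $j\in J$ we compose $z_j$ with a primitive of $1/u_j$. This injective change of values does not affect closed paths. Now $dz_j(x)\xi(x)$ equals $1$ for $j\in J$ and $0$ otherwise. In the new coordinates $z_1,\dots,z_d$ the field $\xi$ is therefore constant, and locally
\begin{equation*}
z_j(x+t\xi)=z_j(x)+t\quad(j\in J),\qquad z_j(x+t\xi)=z_j(x)\quad(j\notin J).
\end{equation*}
Take points $x^1,\dots,x^{2d+1}$ very close to a point $\bar x$ of the box and lying on distinct lines parallel to $\xi$. This is possible because $d\geq2$. Under convolution, the measures on $\mathbb{R}$ form a commutative ring without zero divisors. The system
\begin{equation*}
\sum_{i=1}^{2d+1}\nu_i*\delta_{z_j(x^i)-z_j(\bar x)}=0,\qquad j\in J,
\end{equation*}
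has more unknowns than equations. By Cramer's rule it has a nonzero solution in which each $\nu_i$ is zero or, up to sign, a minor of the matrix. In particular the $\nu_i$ are supported near $0$. After convolving them with $\delta_\varepsilon-\delta_0$ for a small $\varepsilon>0$, each has total mass zero. Transfer $\nu_i$ to the $i$-th line by $t\mapsto x^i+t\xi$ and add the results. The sum is a closed path, contrary to our assumption. \hfill$\square$

\bigskip

\textit{Step 3. Dipoles.} We need a combination of the theorems of Brouwer and Borsuk--Ulam. It is of a standard type, and we include the argument. A \textit{continuum} is a nonempty compact connected set.

\bigskip

\textbf{Lemma 2.} \textit{Let $D\subset\mathbb{R}^a$ be a nonempty compact convex set and let $B\subset\mathbb{R}^b$ be a closed ball centred at $0$. Let $T:D\times B\to D$ and $A:D\times B\to\mathbb{R}^{b-1}$ be continuous, with $T(u,-v)=T(u,v)$ and $A(u,-v)=-A(u,v)$. Then the set
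\begin{equation*}
\Sigma=\{(u,v):T(u,v)=u,\ A(u,v)=0\}
\end{equation*}
contains a continuum that meets both $D\times\{0\}$ and $D\times\partial B$.}

\bigskip

\textit{Proof.} We first show that $\Sigma$ meets $D\times\partial B$. Let $D'$ be a ball containing $D$ in its interior. Extend $T$ and $A$ by means of the nearest point projection onto $D$. Then $(u-T,A)$ defines a section of a vector bundle of rank $a+b-1$ over $D'\times\mathbb{RP}^{b-1}$. Fix $u^0\in D$. The linear homotopy to the section $(u-u^0,v_1,\dots,v_{b-1})$ has no zeros over $\partial D'$. The latter section has exactly one zero, which is transversal. The intersection number modulo $2$ is invariant under such homotopies, so the first section has a zero. At this zero $u=T(u,v)\in D$.

Now suppose that the required continuum does not exist. Components and quasicomponents of a compact metric space coincide. Hence $\Sigma$ is a disjoint union of compact sets $\Sigma_0$ and $\Sigma_1$, where $\Sigma_0$ misses $D\times\partial B$ and $\Sigma_1$ misses $D\times\{0\}$. Intersecting $\Sigma_0$ with its image under $v\mapsto-v$, we make both sets symmetric. Choose a continuous function $\chi$, even in $v$, equal to $1$ on $\Sigma_0\cup(D\times\{0\})$ and to $-1$ on $\Sigma_1\cup(D\times\partial B)$. Put
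\begin{equation*}
\kappa(t)=\min(1,\max(0,t)).
\end{equation*}
Apply the first part to the convex set $D\times[0,1]$ and the maps
\begin{equation*}
((u,s),v)\mapsto\bigl(T(u,sv),\ \kappa(s+\chi(u,sv))\bigr),\qquad ((u,s),v)\mapsto A(u,sv).
\end{equation*}
We obtain $(u,sv)\in\Sigma$ with $v\in\partial B$ and $s=\kappa(s+\chi(u,sv))$. At this point $\chi=\pm1$. If $\chi=1$, then $s=1$, and so $\chi=-1$. If $\chi=-1$, then $s=0$, and so $\chi=1$. Both are absurd. \hfill$\square$

\bigskip

\textbf{Lemma 3.} \textit{Let $V\subset U$ be a nonempty open set and let $1\leq k\leq2d$. There is a continuum $C\subset z_k(V)\times z_k(V)$ on which $t'-t$ takes both signs and which has the following property. For each $(t,t')\in C$ there is a measure $\mu$ in $V$ with}
\begin{equation*}
z_k\mu=\delta_{t'}-\delta_t,\qquad z_j\mu=0\quad(j\neq k).
\end{equation*}

\bigskip

\textit{Proof.} Let $u^0=(u^0_1,\dots,u^0_n)\in\mathbb{R}^{dn}$ list the points of a rigid set in $V$. Each coincidence $z_j(u^0_i)=z_j(u^0_{i'})$ gives a function $u\mapsto z_j(u_i)-z_j(u_{i'})$. By rigidity we can select $dn$ of these functions with independent differentials at $u^0$. Regard each of them as an edge joining the vertices $(i,j)$ and $(i',j)$. This graph has $2dn$ vertices and $dn$ edges. It has no cycle, since a cycle would give a linear dependence. Hence it has exactly $dn$ components. The index $j$ is constant on each component. Fix a component $K_0$ on which $j=k$.

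We split each point into a pair of points of opposite signs. For $u$ near $u^0$ and small $v\in\mathbb{R}^{dn}$ put
\begin{equation*}
\mu=\sum_{i=1}^n(\delta_{u_i+v_i}-\delta_{u_i-v_i}),\qquad z_j(u_i\pm v_i)=m_{ij}\pm\ell_{ij}.
\end{equation*}
The midpoints $m_{ij}$ are even in $v$, and the signed half-lengths $\ell_{ij}$ are odd. Within each component $K$ we want the segments of each sign to lie end to end, starting from a common point $t_K$. This means that
\begin{equation*}
m_{ij}=t_K+|\ell_{ij}|+2\sum_{\substack{(i',j)\in K,\ i'<i\\ \ell_{ij}\ell_{i'j}>0}}|\ell_{i'j}|
\quad\text{whenever }(i,j)\in K,\ \ell_{ij}\neq0. \tag{3}
\end{equation*}
Let $\ell_K^+$ and $\ell_K^-$ be the sums of $|\ell_{ij}|$ over the vertices of $K$ with $\ell_{ij}>0$ and $\ell_{ij}<0$ respectively. If (3) holds, the contribution of $K$ to $z_j\mu$ telescopes:
\begin{equation*}
\sum_{(i,j)\in K}(\delta_{m_{ij}+\ell_{ij}}-\delta_{m_{ij}-\ell_{ij}})=\delta_{t_K+2\ell_K^+}-\delta_{t_K+2\ell_K^-}. \tag{4}
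\end{equation*}

The right-hand side of (3) is discontinuous, so we approximate it. For $\varepsilon>0$ and $(i,j)\in K$ put
\begin{equation*}
t^\varepsilon_{ij}=m_{ij}-|\ell_{ij}|-2\sum_{(i',j)\in K,\ i'<i}\kappa(\ell_{ij}\ell_{i'j}/\varepsilon)\,|\ell_{i'j}|.
\end{equation*}
Let $H^\varepsilon(u,v)\in\mathbb{R}^{dn}$ consist of the differences $t^\varepsilon_{ij}-t^\varepsilon_{i'j}$ along the edges. This map is continuous and even in $v$. The map $H^\varepsilon(\cdot,0)$ does not depend on $\varepsilon$, vanishes at $u^0$, and has an invertible derivative $N$ there. Put
\begin{equation*}
T(u,v)=u-N^{-1}H^\varepsilon(u,v).
\end{equation*}
If $D$ is a small closed ball around $u^0$, then $T(\cdot,0)$ maps $D$ into the concentric ball of half the radius. Hence $T(D\times B)\subset D$ for a small ball $B\subset\mathbb{R}^{dn}$ that is independent of $\varepsilon$. We take $D$ and $B$ so small that the points $u_i\pm v_i$ lie in $V$ and are distinct for distinct $i$. Let $A(u,v)\in\mathbb{R}^{dn-1}$ consist of the numbers $\ell_K^+-\ell_K^-$, $K\neq K_0$. This map is odd in $v$.

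Lemma 2 gives a continuum of solutions joining $D\times\{0\}$ to $D\times\partial B$. At each solution, $t^\varepsilon_{ij}$ has a common value $t_K$ on each component $K$. We adjoin these bounded values as extra coordinates. Letting $\varepsilon\to0$ along a subsequence, we obtain a Hausdorff limit, which is again a continuum. It contains a point with $v=0$ and a point with $v\in\partial B$. At each of its points $A=0$ and (3) holds. By (4), the measure $\mu$ has the required marginals with
\begin{equation*}
(t,t')=(t_{K_0}+2\ell^-_{K_0},\ t_{K_0}+2\ell^+_{K_0}).
\end{equation*}
These pairs form a continuum $C_0$. It lies in the open set $z_k(V)\times z_k(V)$ if $D$ and $B$ are small. For $v=0$ we have $t=t'$. For $v\neq0$ we have $\mu\neq0$, and so $t\neq t'$, because there is no closed path. Replacing $\mu$ by $-\mu$ exchanges $t$ and $t'$. We may therefore take for $C$ the union of $C_0$ and its reflection in the diagonal. \hfill$\square$

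\bigskip

\textit{Step 4. A hyperbolic map.} We now consider pairs $(x,y)$ near $(x^0,x^0)$. For $j\leq d$, let $\sigma_j$ exchange the $j$-th entries of $\Phi(x)$ and $\Phi(y)$ and keep their other entries. For $j>d$, let $\sigma_j$ likewise exchange the entries $z_j(x)$ and $z_j(y)$ of $\Psi(x)$ and $\Psi(y)$. These $C^1$ involutions generate a group of germs at $(x^0,x^0)$. The conjugates of the $\sigma_j$ in this group will be called \textit{reflections}. Each reflection fixes a $C^1$ hypersurface pointwise.

The derivative of a reflection at $(x^0,x^0)$ fixes the vectors $(v,v)$. On the vectors $(v,-v)$ it acts by
\begin{equation*}
v\mapsto v-2\eta(v)\xi,\qquad\text{where }\eta(\xi)=1.
\end{equation*}
For $\sigma_j$ we have $\eta_j=dz_j(x^0)$, while $\xi_1,\dots,\xi_d$ is the basis dual to $\eta_1,\dots,\eta_d$ and $\xi_{d+1},\dots,\xi_{2d}$ is the basis dual to $\eta_{d+1},\dots,\eta_{2d}$. For two reflections $\sigma,\sigma'$ with data $(\xi,\eta)$, $(\xi',\eta')$ put
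\begin{equation*}
\gamma(\sigma,\sigma')=\eta(\xi')\,\eta'(\xi).
\end{equation*}
This number is invariant under simultaneous conjugation.

\bigskip

\textbf{Lemma 4.} \textit{There are two reflections with $\gamma(\sigma,\sigma')\notin[0,1]$.}

\bigskip

\textit{Proof.} Suppose not. The matrix $\gamma(\sigma_k,\sigma_l)$, $k\leq d<l$, has row and column sums equal to $1$, by the expansion of a vector in a basis. By Cramer's rule, $|\gamma(\sigma_k,\sigma_l)|$ is the factor by which the absolute value of the product of determinants in Step 1 changes when $z_k$ and $z_l$ are exchanged. By our choice of the splitting, this factor is $0$ or at least $1$. Hence the matrix is a permutation matrix. After renumbering and rescaling the pairs $(\xi_l,\eta_l)$, $l>d$, we have
\begin{equation*}
\eta_i(\xi_{d+i})=\eta_{d+i}(\xi_i)=1,\qquad i=1,\dots,d.
\end{equation*}
For $n\in\mathbb{Z}$ put
\begin{equation*}
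\xi_i^n=\xi_i+n(\xi_{d+i}-\xi_i),\qquad \eta_i^n=\eta_i+n(\eta_{d+i}-\eta_i),\qquad R_i(n)v=v-2\eta_i^n(v)\xi_i^n.
\end{equation*}
Since $\eta_i^n(\xi_i^m)=1$ for all $m,n$, we have $R_i(n)R_i(m)R_i(n)=R_i(2n-m)$. The maps $R_i(0)$ and $R_i(1)$ come from $\sigma_i$ and $\sigma_{d+i}$. Therefore every $R_i(n)$ comes from a reflection.

For $i\neq j$ the polynomial $q_{ij}=\eta_i^{n_i}(\xi_j^{n_j})$ in the variables $n_i,n_j$ vanishes at the origin. Draw an arrow $i\to j$ if $q_{ij}$ is not the zero polynomial. Some arrow leaves each $i$, because $\eta_{d+i}$ is not proportional to $\eta_i$. Take a shortest directed cycle and label it $1\to2\to\dots\to s\to1$, where $s\geq2$. There are no other arrows between its vertices. Put $W=R_2(n_2)\cdots R_{s-1}(n_{s-1})$, which is the identity if $s=2$. The absence of other arrows gives
\begin{equation*}
W\xi_1^{n_1}=\xi_1^{n_1},\qquad \eta_1^{n_1}(W\xi_s^{n_s})=(-2)^{s-2}q_{12}\,q_{23}\cdots q_{s-1,s}.
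\end{equation*}
The map $WR_s(n_s)W^{-1}$ has the data $(W\xi_s^{n_s},\eta_s^{n_s}\circ W^{-1})$. For this map and $R_1(n_1)$ we thus get
\begin{equation*}
\gamma=(-2)^{s-2}q_{12}\,q_{23}\cdots q_{s-1,s}\,q_{s1}.
\end{equation*}
This is a nonzero polynomial vanishing at the origin. It is therefore unbounded on $\mathbb{Z}^s$, a contradiction. \hfill$\square$

\bigskip

Take $\sigma,\sigma'$ from Lemma 4. After a conjugation, a renumbering, and possibly an exchange of $\Phi$ and $\Psi$, we may assume that $\sigma=\sigma_1$. We may also assume that $\Phi(x^0)=0$. Then
\begin{equation*}
\tau=(\tau_1,\dots,\tau_{2d})=(\Phi(x),\Phi(y))
\end{equation*}
is a coordinate system centred at $(x^0,x^0)$, and $\tau_1=z_1(x)$.

Since $\gamma\neq1$, the fixed hypersurfaces of $\sigma$ and $\sigma'$ meet transversally. The tangent space of their intersection is complementary to the plane spanned by $(\xi,-\xi)$ and $(\xi',-\xi')$. On this plane the derivative of $\sigma\sigma'$ has determinant $1$ and trace $4\gamma-2\notin[-2,2]$. Let $\Theta$ be a large even power of $\sigma\sigma'$. There are $C^1$ coordinates $w=(p,q,\zeta)\in\mathbb{R}\times\mathbb{R}\times\mathbb{R}^{2d-2}$, centred at $(x^0,x^0)$, in which
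\begin{equation*}
\Theta(0,0,\zeta)=(0,0,\zeta),\qquad D\Theta(0)(p,q,\zeta)=(p/\lambda,\lambda q,\zeta),\qquad\lambda\geq10. \tag{5}
\end{equation*}
Moreover, at the origin,
\begin{equation*}
\frac{\partial p}{\partial\tau_1}\neq0,\qquad\frac{\partial q}{\partial\tau_1}\neq0,\qquad\frac{\partial\tau_1}{\partial p}\neq0,\qquad\frac{\partial\tau_1}{\partial q}\neq0. \tag{6}
\end{equation*}
To see this, note that $\sigma\Theta\sigma=\Theta^{-1}$, so the derivative of $\sigma$ exchanges the $p$-axis and the $q$-axis. Its eigenvector $(\xi_1,-\xi_1)$ lies in their plane, but on neither axis. Since $\partial/\partial\tau_1=\frac12(\xi_1,-\xi_1)+\frac12(\xi_1,\xi_1)$, the first two relations follow. On this plane $d\tau_1(v,-v)=\eta_1(v)$ vanishes only on the line fixed by $\sigma$, which again is neither axis. This gives the other two relations.

\bigskip

\textit{Step 5. Long orbits.} We divide the $4d$ coordinates of two points $w,w'$ into two groups:
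\begin{align*}
S(w,w')&=(\tau_1(w'),\tau_2(w),\dots,\tau_{2d}(w)),\\
L(w,w')&=(\tau_1(w),\tau_2(w'),\dots,\tau_{2d}(w')).
\end{align*}
We shall prescribe the first group at the ends of a long orbit and study the second. This is a variant of Shilnikov's boundary value problem near a saddle \cite{Sh}, and we treat it by the usual cone estimates. All norms below are maximum norms.

\bigskip

\textbf{Lemma 5.} \textit{Let $O$ be a neighbourhood of $(x^0,x^0)$. There are a cube $Q=\{y:|y-y^*|\leq b\}\subset\mathbb{R}^{2d}$, lying as close to $0$ as we wish, and, for all large $n$, continuous maps $y\mapsto w^n(y)$ on $Q$ with the following properties.}

\textit{(a) The points $\Theta^iw^n(y)$, $0\leq i\leq n$, lie in $O$, and $S(w^n(y),\Theta^nw^n(y))$ does not depend on $n$.}

\textit{(b) The maps $L_n(y)=L(w^n(y),\Theta^nw^n(y))$ converge uniformly on $Q$ and satisfy $|L_n(y)-y|\leq b/2$.}

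\textit{(c) $L_n(y)\neq L_m(y)$ for all $y\in Q$ and $n\neq m$.}

\bigskip

\textit{Proof.} Let $\delta>0$ be small. The constants $c$ and $c_0$ below depend only on $\lambda$ and $D\tau(0)$, and $c$ may change from line to line. On a small cube around $w=0$, the maps $\Theta$ and $\tau$ differ from their linear parts by $\delta$-Lipschitz maps. We extend these differences to $\mathbb{R}^{2d}$ by composing them with the coordinatewise projection onto the cube. Then $\Theta$ and $\tau$ become bi-Lipschitz homeomorphisms of $\mathbb{R}^{2d}$. By (5),
\begin{equation*}
|\Theta(w)-D\Theta(0)w|\leq\delta\, r(w),\qquad\text{where }r(w)=\max(|p|,|q|). \tag{7}
\end{equation*}

Let $S^0$ and $L^0$ be the linear parts of $S$ and $L$. Let $\Pi$ be the $2d$-dimensional space of pairs $((p,0,\zeta),(0,q,\zeta))$. Both $S^0$ and $L^0$ are injective on $\Pi$. Indeed, if $S^0$ vanishes on such a pair, then $(p,0,\zeta)$ is a multiple of $\partial/\partial\tau_1$. By (6) it is zero, and then $q=0$, again by (6). The argument for $L^0$ is symmetric. For $y\in\mathbb{R}^{2d}$ define $\pi(y)\in\Pi$ by $L^0\pi(y)=y$. We shall solve the equation
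\begin{equation*}
S(w,\Theta^nw)=S^0\pi(y). \tag{8}
\end{equation*}

\textit{Estimates for one orbit.} Let $w_i=(p_i,q_i,\zeta_i)=\Theta^iw$ and $r_i=r(w_i)$. By (7), we always have $|p_{i+1}|\leq r_i/5$. If $|q_i|\geq|p_i|$, then $|q_{i+1}|\geq5r_i$, so the inequality $|q|\geq|p|$ persists. Hence
\begin{equation*}
r_i\leq\max(5^{-i}r_0,\ 5^{i-n}r_n),\qquad0\leq i\leq n. \tag{9}
\end{equation*}
Put $R=\max(|w_0|,|w_n|)$. By (9), the errors (7) along the orbit add up to at most $3\delta R$. If $10^{-n}\leq\delta$, it follows that $|q_0|$, $|p_n|$ and all $|\zeta_i-\zeta_0|$ are at most $4\delta R$. Thus $(w_0,w_n)$ lies within $4\delta R$ of $\Pi$. For a solution of (8) it therefore lies within $c\delta R$ of $\pi(y)$. For small $\delta$ this gives $R\leq c|y|$ and
\begin{equation*}
|w_i|\leq c|y|,\qquad|(w_0,w_n)-\pi(y)|\leq c\delta|y|,\qquad|L(w_0,w_n)-y|\leq c\delta|y|. \tag{10}
\end{equation*}

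\textit{Estimates for two orbits.} The \textit{slope} of a nonzero vector $(p,q,\zeta)$ is $\max(|p|,|\zeta|)/|q|\in[0,\infty]$. By (6), there is $c_0\geq1$ such that the following statements hold for small $\delta$ and $w\neq\tilde w$.

(i) If $\tau_j(w)=\tau_j(\tilde w)$ for all $j\geq2$, then $w-\tilde w$ has slope at most $c_0$.

(ii) If $w-\tilde w$ has slope at most $c_0\delta$, then $|\tau_1(w)-\tau_1(\tilde w)|\geq|w-\tilde w|/c_0$.

\noindent The Lipschitz bound on $\Theta-D\Theta(0)$ gives a third statement.

(iii) If $w-\tilde w$ has slope $\theta\leq c_0$, then $\Theta w-\Theta\tilde w$ has slope at most $(\theta+c_0\delta)/5$, and its $q$-component is at least five times as large as that of $w-\tilde w$ in absolute value.

\noindent In particular, after a number of steps depending only on $\delta$, the slope in (iii) is and remains at most $c_0\delta$.

\textit{Solution of (8).} The last $2d-1$ equations in (8) define a curve, parametrized by $\tau_1(w)\in\mathbb{R}$. By (i)--(iii), for large $n$ the continuous function $\tau_1(\Theta^nw)$ of this parameter expands distances. It is thus a bijection of $\mathbb{R}$. Hence (8) has a unique solution $w^n(y)$. It is continuous in $y$, by uniqueness and (10).

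\textit{Convergence.} Let $n\to\infty$ along a subsequence, let $y_n\to y$, and suppose that the ends $(w^n(y_n),\Theta^nw^n(y_n))$ tend to $(w,w')$. We show that $(w,w')$ depends only on $y$. By compactness, this implies that $(L_n)$ is uniformly Cauchy on bounded sets.

By (7) and (9), the sequences $\Theta^iw$ and $\Theta^{-i}w'$ converge at the rate $O(5^{-i})$. Their limits agree, because $|\zeta_i-\zeta_{n-i}|=O(5^{-i})$ on the finite orbits for $i\leq n/2$. Also $S(w,w')=S^0\pi(y)$. Let $(\tilde w,\tilde w')$ be another such limit. Then $w=\tilde w$, since otherwise the forward orbits would diverge by (i) and (iii). Hence the differences
\begin{equation*}
\Delta_i=\Theta^{-i}w'-\Theta^{-i}\tilde w'
\end{equation*}
are $O(5^{-i})$. Suppose that they are nonzero. If $\Delta_i$ has slope at most $c_0$ for arbitrarily large $i$, then (iii) and (ii) give $\tau_1(w')\neq\tau_1(\tilde w')$, which is false. So for all large $i$ the norm of $\Delta_i$ is attained in its $(p,\zeta)$-part. Then $|\Delta_i|\leq(1+\delta)|\Delta_{i+1}|$, which is incompatible with the rate $O(5^{-i})$. Thus $w'=\tilde w'$.

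\textit{Choice of $Q$.} Take a cube $Q$ on which the component $q$ of $\pi(y)$ does not vanish. Choose $\delta$ so small that on $Q$ the estimates (10) give $|L_n(y)-y|\leq b/2$ and $q_n\neq0$. These conclusions persist when $Q$ is replaced by $tQ$, $t>0$. For small $t$ the orbits lie in $O$ and in the cube on which $\Theta$ and $\tau$ were not modified. This proves (a) and (b).

Finally, let $L_n(y)=L_m(y)$ with $n\neq m$. Together with (a), this says that the two orbits have the same initial point and the same final point. The final point is then periodic. Applying (9) to long segments of its orbit, we see that $r$ vanishes at it. This contradicts $q_n\neq0$ and proves (c). \hfill$\square$

\bigskip

\textit{Step 6. The closed path.} Choose $a>0$ with $[-2a,2a]^d\subset\Phi(U)$ and put $V=\Phi^{-1}((-a,a)^d)$. Write $\Theta$ as a word in the $\sigma_j$. Let $O$ be so small that, when this word is applied letter by letter to a pair in $O$, all intermediate pairs lie in $V\times V$. Apply Lemma 5 with $Q\subset(-a,a)^{2d}$.

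The coordinate $\tau_j$ is a value of $z_{k(j)}$, where $k(j)=j$ for $j\leq d$ and $k(j)=j-d$ for $j>d$. Denote by $[t]_j$ the list of $2d$ marginals that has $\delta_t$ in the place $k(j)$ and zero elsewhere.

Apply the word $\Theta^n$ to $w=w^n(y)$ letter by letter. Whenever a letter $\sigma_l$ with $l>d$ takes a pair $(x,\tilde x)$ to a pair $(x',\tilde x')$, record the measure
\begin{equation*}
\delta_{x'}+\delta_{\tilde x'}-\delta_x-\delta_{\tilde x}.
\end{equation*}
Its last $d$ marginals vanish. Let $\nu_n(y)$ be the sum of the recorded measures. It is supported in $V$. The letters $\sigma_k$ with $k\leq d$ do not change the first $d$ marginals of $\delta_x+\delta_{\tilde x}$. Hence the marginals of $\nu_n(y)$ telescope to
\begin{equation*}
\sum_{j=1}^{2d}\bigl([\tau_j(\Theta^nw)]_j-[\tau_j(w)]_j\bigr).
\end{equation*}
By Lemma 5(a), the marginals of $\nu_m(y)-\nu_n(y)$ are
\begin{equation*}
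\sum_{j=1}^{2d}s_j\bigl([L_m(y)_j]_j-[L_n(y)_j]_j\bigr),\qquad s_1=-1,\quad s_j=1\ \ (j\geq2). \tag{11}
\end{equation*}

Since $d\geq2$, there are pairwise disjoint nonempty open sets $V_1,\dots,V_{2d}\subset U\setminus V$ with
\begin{equation*}
z_{k(j)}(V_j)\subset(y^*_j-b/2,\ y^*_j+b/2).
\end{equation*}
Let $C_j$ be the continuum given by Lemma 3 for $V_j$ and $k(j)$. Choose $\varepsilon_0>0$ such that $t'-t$ takes both values $\pm\varepsilon_0$ on every $C_j$. By Lemma 5(b), we can now fix $n\neq m$ with $|L_m-L_n|<\varepsilon_0$ on $Q$. We claim that for some $y\in Q$
\begin{equation*}
(L_n(y)_j,\ L_m(y)_j)\in C_j,\qquad j=1,\dots,2d. \tag{12}
\end{equation*}

The open $\varepsilon$-neighbourhood of $C_j$ is connected. It therefore contains a path $(t_j(\theta),t'_j(\theta))$, $-1\leq\theta\leq1$, with $t'_j-t_j=\pm\varepsilon_0$ at $\theta=\pm1$. For small $\varepsilon$ we have $|t_j-y_j^*|<b/2$ along this path. On $Q\times[-1,1]^{2d}$ consider the $4d$ functions
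\begin{equation*}
L_n(y)_j-t_j(\theta_j),\qquad t'_j(\theta_j)-t_j(\theta_j)-\bigl(L_m(y)_j-L_n(y)_j\bigr).
\end{equation*}
The first has opposite signs on the faces $y_j=y_j^*\pm b$, by Lemma 5(b). The second has opposite signs on the faces $\theta_j=\pm1$. By the Poincar\'e--Miranda theorem (see \cite{Ku}), continuous functions on a box with these sign conditions have a common zero. Letting $\varepsilon\to0$, we obtain (12).

By (12) and Lemma 3, there are measures $\mu_j$ in $V_j$ with the marginals $[L_m(y)_j]_j-[L_n(y)_j]_j$. By (11), all marginals of
\begin{equation*}
\mu=\nu_m(y)-\nu_n(y)-\sum_{j=1}^{2d}s_j\mu_j
\end{equation*}
vanish. By Lemma 5(c), some $\mu_j$ is nonzero. The sets $V,V_1,\dots,V_{2d}$ are disjoint, so $\mu\neq0$. Thus $\mu$ is a closed path. This contradiction proves Theorem 2. \hfill$\square$

\bigskip

It remains to see that Theorem 2 cannot be improved, either by bounding the size of the closed path or by admitting one more function. This is a routine dimension count, of the kind used for multiset embeddings in \cite{Amir}, and no novelty is claimed for it.

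\bigskip

\textbf{Proposition 1.} \textit{For each $n$ there are $2d$ polynomials that have no closed path with at most $n$ points in $\mathbb{I}^d$. There are $2d+1$ functions in $C^\infty(\mathbb{I}^d)$ that have no closed path at all.}

\bigskip

\textbf{Proof.} Call a tuple of $m\geq2$ distinct points \textit{linked} if, for each $k$, each of its points shares the value of $z_k$ with another one. The support of a closed path is linked. Let $\mathcal{P}$ be the space of $r$-tuples of polynomials of degree at most $N$, where $N\geq m$. Such polynomials interpolate arbitrary data at $m$ points. Hence the elements of $\mathcal{P}$ for which a given tuple is linked form a finite union of subspaces of codimension at least $rm/2$. The semialgebraic set of all pairs consisting of an element of $\mathcal{P}$ and a linked $m$-tuple thus has dimension at most $\dim\mathcal{P}+m(d-r/2)$.

For $r=2d$ and $N\geq n$, a generic element of $\mathcal{P}$ therefore has finitely many linked tuples with $m\leq n$. Restrict it to a small cube that avoids their points, and rescale.

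For $r=2d+1$, a generic element of $\mathcal{P}$ has no linked $m$-tuple. For fixed $m$ and $i$, the elements of $C^\infty(\mathbb{I}^d)^r$ that have a linked $m$-tuple with mutual distances at least $1/i$ form a closed set. It is nowhere dense, since polynomials are dense. Baire's theorem finishes the proof. \hfill$\square$

\section{Conclusion}

For $d\geq2$, a network (1) with smooth or piecewise smooth hidden units needs exactly $2d+1$ of them to implement all functions of $d$ variables. Kolmogorov's number is thus the true threshold for such units, even when the outer functions are nonmeasurable. No fixed amount of data reveals this threshold: by Proposition 1, for each $n$ there are $2d$ polynomial units that interpolate arbitrary values at any $n$ points.

Theorem 2 can also be stated without reference to networks. The coefficients of a closed path solve a linear system with integer entries, so they can be taken to be integers. Hence for any $2d$ real $C^1$ functions on an open set there are two different finite multisets of points on which each function takes the same values with the same multiplicities. In particular, every planar $C^1$ web of four foliations contains such a closed figure in every open set, whatever its curvature.

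Ismailov's question is not settled here in full. Our proof does not cover $2d$ continuous functions that are simultaneously of class $C^1$ on no open set, and the functions in Kolmogorov's construction are of this irregular kind. Differentiability is used most seriously in Lemma 5, where it yields uniform convergence on a fixed cube. We expect closed paths to exist in the continuous case as well, but we have no proof.

\end{document}
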